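# The Limiting Dependence Spectrum: A Characterization of Maximal Correlation and Common Information for Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which values the eigenspectrum of the Normalized Cross Density (NCD) can approach when two random processes (r.p.) with memory are observed over longer and longer windows. We consider pairs that jointly form a mixing finite Markov chain with rational transition probabilities. Every nontrivial NCD eigenvalue of fixed index converges to one number, the squared maximal correlation of the two r.p. We prove that the numbers arising in this way are exactly the lower semicomputable numbers in $[0,1]$. We also prove that the Gács–Körner common information rates of such pairs, with a vanishing rate of side information allowed, are exactly the nonnegative upper semicomputable numbers. Hence the single-letter formulas of Witsenhausen and of Gács and Körner have no computable extension to Markov sources. No algorithm can distinguish a nearly uncorrelated pair from one with maximal correlation $1$, and there is a fixed pair whose spectrum converges at no computable rate. In contrast, when all transitions between pairs of letters are possible, the limit is below $1$ and a window of length $n$ determines it within $O(\log n/n)$.

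## 1 Introduction

How much of the statistical dependence between two random processes (r.p.) can be seen in a finite window? Let $\mathbf x=\{\mathbf x_t\}$ and $\mathbf u=\{\mathbf u_t\}$ be jointly stationary r.p. on finite alphabets, with windows $\mathbf x^n=(\mathbf x_1,\dots,\mathbf x_n)$ and $\mathbf u^n$. A dependence measure computed from windows describes the processes themselves through its limit as $n\to\infty$. We study this limit for Markov and hidden Markov models, beginning with the relevant literature.

**Spectral measures of dependence.** Hu and Príncipe (2022) measure the dependence between two r.p. of fixed length by the eigenvalues of the Normalized Cross Density (NCD), which they call the Multivariate Statistical Dependence (MSD). The NCD describes a bidirectional recursion: draw $\mathbf u^n$ given $\mathbf x^n$, then redraw $\mathbf x^n$ given $\mathbf u^n$. Its second eigenvalue is the square of the maximal correlation (Rényi, 1959; Breiman and Friedman, 1985). Their Functional Maximal Correlation Algorithm (FMCA) estimates the leading eigenvalues and has since been applied to time series (Sun et al., 2026). Kinjo and Ohkubo (2026) compute maximal correlations of distributions in tensor-train form. These methods work at a fixed length.

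**Memoryless and weakly dependent processes.** For i.i.d. pairs, one letter suffices. The maximal correlation does not depend on $n$ (Witsenhausen, 1975). The rate at which two observers can extract identical bits is the entropy of the connected component of one pair of letters (Gács and Körner, 1973). This rate is positive exactly when the maximal correlation is $1$. It is also decidable, up to any given tolerance, which pairs of bits the observers can simulate without communicating (Ghazi et al., 2016). Sudan et al. (2019) survey this theory. For families with weak internal dependence, Peyre (2010) bounds the maximal correlation in terms of pairwise conditional correlations. The mutual information rate of a hidden Markov pair is always computable, by the converging two-sided entropy bounds of Birch (1962).

**Uncomputability in finitely described systems.** The supremum of the acceptance probabilities of a probabilistic automaton cannot be approximated (Condon and Lipton, 1989; Gimbert and Oualhadj, 2010). Similar results hold for ratios of weighted automata (Chistikov et al., 2020) and for the capacity of finite-state channels (Elkouss and Pérez-García, 2018). Those problems optimize over an input, whereas a stationary pair has no input to choose. The spectral gap of quantum spin chains is undecidable (Bausch et al., 2020). The form of our results follows Hochman and Meyerovitch (2010), who identified the entropies of multidimensional shifts of finite type with the nonnegative upper semicomputable numbers.

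This paper proves three theorems about mixing Markov pairs with rational transition probabilities. The limits of the nontrivial MSD eigenvalues are exactly the lower semicomputable numbers in $[0,1]$ (Theorem 9). The common information rates are exactly the nonnegative upper semicomputable numbers (Theorem 11). For positive chains, Witsenhausen's theorem survives with an error of order $\log n/n$ (Theorem 13).

Section 2 defines the limits and gives two tools for building Markov pairs. Sections 3, 4 and 5 prove the three theorems, and Section 6 draws consequences. Table 1 compares the results with the memoryless theory.

**Table 1.** Dependence over long windows. The entries for $\lambda$, the window error and $G$ in the last two rows are proved here.

| Class of pairs | Limiting eigenvalue $\lambda$ | Error of window $n$ | Common information $G$ | Mutual information rate |
|---|---|---|---|---|
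| i.i.d. | single-letter | $0$ | single-letter | single-letter |
| Positive Markov | computable, below $1$ | $O(\log n/n)$ | $0$ | computable |
| Markov | any lower semicomputable number in $[0,1]$ | no computable rate | any upper semicomputable number $\ge0$ | computable |

## 2 Measuring Statistical Dependence over Long Windows

Logarithms are natural. A real number is *lower semicomputable* if it is the limit of a computable nondecreasing sequence of rationals. It is *upper semicomputable* if its negative is lower semicomputable. Both classes contain uncomputable numbers.

The *support graph* of two finite random variables (r.v.) is the bipartite graph whose edges are the pairs of positive probability. We use two facts from Witsenhausen (1975). The maximal correlation is below $1$ exactly when this graph is connected. For independent pairs, the maximal correlation of the whole collection is the largest of the individual ones, a property called *tensorization*.

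### 2.1 Markov pairs, the limiting spectrum, and common information

**Definition 1** (Finite-state and Markov pairs). Let $\{\mathbf s_t\}$ be a stationary, irreducible and aperiodic Markov chain on a finite set $\mathcal S$, with rational transition probabilities.

(i) If $\mathbf x_t$ and $\mathbf u_t$ are fixed functions of $\mathbf s_t$, then $(\mathbf x,\mathbf u)$ is a *finite-state pair*.

(ii) If $\mathcal S\subseteq\mathcal X\times\mathcal U$ and $\mathbf s_t=(\mathbf x_t,\mathbf u_t)$, it is a *Markov pair*.

(iii) A Markov pair is *positive* if $\mathcal S=\mathcal X\times\mathcal U$ and all transition probabilities are positive.

The MSD of a window is the list $1=\lambda_1(n)\ge\lambda_2(n)\ge\cdots$, padded with zeros, of eigenvalues of the recursion operator
$$f\mapsto\mathbb E\big[\,\mathbb E[f(\mathbf x^n)\mid\mathbf u^n]\mid\mathbf x^n\big].$$
Since $\lambda_2(n)$ is the squared maximal correlation of the windows, it is nondecreasing in $n$. We call $\lambda=\lim_n\lambda_2(n)$ the *limiting eigenvalue*.

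**Lemma 2.** *For every finite-state pair, $\lambda$ is lower semicomputable, and $\lambda_i(n)\to\lambda$ for each fixed $i\ge2$.*

**Proof.** The numbers $\lambda_2(n)$ are eigenvalues of rational matrices computed from the chain, which gives the first claim. For the second, assume $\lambda_2(m)>0$. Choose centered unit-variance functions $f(\mathbf x^m)$ and $g(\mathbf u^m)$ with correlation $\sqrt{\lambda_2(m)}$, and take $i-1$ widely spaced translates of this pair. By mixing, the two Gram matrices approach the identity, and the cross-correlation matrix approaches $\sqrt{\lambda_2(m)}$ times the identity. The min–max principle gives $\liminf_n\lambda_i(n)\ge\lambda_2(m)$. Let $m\to\infty$ and use $\lambda_i(n)\le\lambda$. ∎

Thus the MSD of any fixed order converges to $(1,\lambda,\dots,\lambda)$. The second quantity measures how much the two r.p. share exactly.

**Definition 3** (Common information rates). Let $G$ be the supremum of $\liminf_n H(\mathbf w_n)/n$ over finite r.v. $\mathbf w_n$ with
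$$H(\mathbf w_n\mid\mathbf x^n)+H(\mathbf w_n\mid\mathbf u^n)=o(n).$$
Let $G_0$ be the same supremum over $\mathbf w_n=f_n(\mathbf x^n)$ such that $\Pr[f_n(\mathbf x^n)\ne g_n(\mathbf u^n)]\to0$ for some functions $g_n$.

The rate $G$ allows a vanishing rate of side information, and $G_0$ allows none. Fano's inequality gives $G_0\le G$. For i.i.d. pairs both equal the Gács–Körner common information. They will also coincide in all our constructions.

Given $(\mathbf s_0,\mathbf s_m)$, consider the support graph of the conditional law of $(\mathbf x^m,\mathbf u^m)$. Let $\Gamma_m$ be the component containing the observed pair, and put $G_m=H(\Gamma_m\mid\mathbf s_0,\mathbf s_m)$ for $m\ge1$.

**Lemma 4.** *For every finite-state pair,*
$$G=\liminf_{m\to\infty}\frac{G_m}{m}=\inf_{m\ge1}\frac{G_m+\log|\mathcal S|}{m}.$$
*In particular, $G$ is upper semicomputable.*

The proof, in Appendix A, applies the Gács–Körner principle to conditionally independent blocks. Sections 3 and 4 show that Lemmas 2 and 4 give the only restrictions on the values of $\lambda$ and $G$, beyond their obvious ranges.

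### 2.2 Building Markov pairs from tiles

A *finite-state weight* is a function on words over a finite alphabet of the form
$$\omega(w)=v^{\top}M_{w_1}\cdots M_{w_k}v',$$
where the vectors and matrices have nonnegative rational entries. Examples include indicators of regular languages, the number of occurrences of a letter, the length $|w|$, and $\theta^{|w|}$ for rational $\theta>0$.

We use the following standard effective closure properties (Berstel and Reutenauer, 2011). Finite-state weights are closed under sums, pointwise products, and the concatenation product
$$(\omega\cdot\omega')(w)=\sum_{w=w'w''}\omega(w')\,\omega'(w'').$$
If $\omega$ vanishes on the empty word, then $\omega^*$, the sum of all its concatenation powers, is also a finite-state weight.

A *tile* is a nonempty word over $\mathcal X\times\mathcal U$, viewed as an $x$-word and a $u$-word of equal length.

**Lemma 5** (Tiling). *If a finite-state weight has finite total mass, that mass is rational. Suppose it is a probability law on tiles and is positive on some tile of length one. Then the stationary concatenation of independent tiles is a finite-state pair whose state records where tiles end. The tile lengths have exponential tails.*

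The next lemma removes the hidden state by splitting it between the two observers.

**Lemma 6** (Removing the hidden state). *From a finite-state pair and a rational $\epsilon>0$, one can construct a Markov pair whose parameters satisfy*
$$\lambda\le\lambda'\le\max(\lambda,\epsilon),\qquad G_0\le G_0'\le G'=G.$$

Both proofs are in Appendix B.

## 3 Realizing every lower semicomputable number as a limiting eigenvalue

In our construction, $\mathbf x$ contains rare words on a blank background, and each word is copied to $\mathbf u$ with a probability that depends on the word. The argument has three parts.

1. **Lemma 7:** The supremum of the copying probabilities can be any prescribed lower semicomputable number.
2. **Lemma 8:** Words placed sparsely on the line interact weakly.
3. **Theorem 9:** A small adjustment of the copying probabilities absorbs this interaction, so that $\lambda$ equals the supremum exactly.

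### 3.1 Ratios of finite-state weights

We use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993). From a program enumerating a set of tuples of positive integers, one can compute an integer polynomial whose zeros in positive integers project onto that set. Encoding polynomials in automata is classical (Salomaa and Soittola, 1978), and amplification by repetition appears in the automata results cited in Section 1. Here we also need to control the supremum exactly.

**Lemma 7.** *Let $r\in(0,1]$ be lower semicomputable, and let $0<\epsilon\le r$ be rational. One can construct finite-state weights $\alpha,\beta$ with a common support of nonempty words such that*
$$a(w):=\frac{\alpha(w)}{\alpha(w)+\beta(w)}\le r$$
*on this support, and $a(w)\to r$ along a sequence of words whose lengths tend to infinity.*

**Proof.** For positive integers $i,j,k$, write $N=i+j+k$. The triples with $i+j<rN$ can be enumerated. Let $D(z)$, with $z=(i,j,k,y_1,\dots,y_d)$, be a polynomial representing this set. Put $F(z)=j-N D(z)^2$. Then
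$$i+F(z)\le rN\qquad\text{for every }z. \tag{1}$$
Indeed, if $D(z)=0$ the left side is $i+j<rN$, and otherwise it is negative. Write $F=F_+-F_-$, where $F_\pm$ have nonnegative integer coefficients and positive constant terms.

Encode $z$ in unary, with a separate letter for each coordinate and a final separator. Polynomials in $z$ with nonnegative integer coefficients are then finite-state weights supported on such codes. For a word $w$ encoding a nonempty list $z_1,\dots,z_t$, define
$$A=\prod_l F_+(z_l),\qquad B=\prod_l F_-(z_l),\qquad P=B\sum_l\frac{i_l}{F_-(z_l)},\qquad Q=B\sum_l\frac{j_l+k_l}{F_-(z_l)},$$
and set all four to zero on other words. These are finite-state weights, because on nonempty words they equal $F_+^*$, $F_-^*$, $F_-^*\cdot i\cdot F_-^*$ and $F_-^*\cdot(j+k)\cdot F_-^*$. Using pointwise products, define
$$\alpha=AP,\qquad \beta=AQ+\epsilon^{-1}BP.$$

If $A<B$, then $a(w)\le\alpha/\beta<\epsilon\le r$. If $A\ge B$, then
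$$0\le\sum_l\log\frac{F_+(z_l)}{F_-(z_l)}\le\sum_l\frac{F(z_l)}{F_-(z_l)}.$$
Divide (1) at $z_l$ by $F_-(z_l)$ and sum over $l$. With the last display, this gives $P\le r(P+Q)$, so $a(w)\le P/(P+Q)\le r$.

Finally, let $w$ consist of $t$ copies of a zero $z$ of $D$. Then $F_+(z)-F_-(z)=j>0$, so $B/A\to0$ and $a(w)\to i/N$ as $t\to\infty$. The supremum of $i/N$ over the zeros of $D$ is $r$. ∎

### 3.2 The bidirectional recursion contracts a transport distance

A *rod* is a word $w$ placed on an interval of $|w|$ consecutive sites. Given activities $\zeta(w)\ge0$ and a finite set $\Lambda\subset\mathbb Z$, let $\mu_\Lambda$ be the law on collections of disjoint rods inside $\Lambda$ that is proportional to the product of their activities. For two collections, define
$$d(x,x')=\sum_{R\in x\triangle x'}|R|^2,$$
where $|R|$ is the length of the rod. Let $W$ be the associated transport distance, that is, the least expected value of $d$ over couplings of two laws.

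**Lemma 8.** *If $\sum_w2|w|^3\zeta(w)\le1$, then $W(\mu_\Lambda,\mu_{\Lambda\setminus\{t\}})\le1$ for every finite $\Lambda$ and every $t\in\Lambda$.*

**Proof.** We use induction on $|\Lambda|$. Conditioned on $t$ being uncovered, $\mu_\Lambda$ equals $\mu_{\Lambda\setminus\{t\}}$.

A given rod $R$ with word $w$ is present with probability at most $\zeta(w)$. Conditioned on its presence, the other rods have law $\mu_{\Lambda\setminus R}$. If $R$ covers $t$, the induction hypothesis and the triangle inequality put this law within $|w|-1$ of $\mu_{\Lambda\setminus\{t\}}$. The rod itself costs at most $|w|^2$.

At most $|w|$ placements of $w$ cover $t$. By convexity of $W$, the distance is at most $\sum_w|w|\,\zeta(w)(|w|^2+|w|)\le1$. ∎

**Theorem 9** (All limiting spectra). *A real number is the limiting eigenvalue of a Markov pair if and only if it lies in $[0,1]$ and is lower semicomputable. The same holds for finite-state pairs. A Markov pair with $\lambda=r$ can be computed from a program for $r$ and a rational $0<\epsilon\le r$.*

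**Proof.** Necessity is Lemma 2, and independent i.i.d. processes realize $0$. For $r>0$, Lemma 6 shows that a finite-state pair suffices.

*Construction.* Take $\alpha,\beta,a$ from Lemma 7. Add a blank letter $0$, and mark the first and last letter of each word so that rods can be recognized. Use three kinds of tiles:

- a *shared rod* $(w,w)$, with probability $|w|\,\alpha(w)\,\theta^{|w|}$;
- a *private rod* $(w,0^{|w|})$, with probability $\big(\alpha(w)+(|w|+1)\beta(w)\big)\theta^{|w|}$;
- the blank tile $(0,0)$, with the remaining probability $p_0$.

Let $\zeta(w)$ be the probability of the private rod divided by $p_0^{|w|}$. Finite-state weights grow at most exponentially. We can therefore compute a small rational $\theta>0$ for which $p_0\ge1/2$ and Lemma 8 applies. Lemma 5 gives a finite-state pair. Given $\mathbf x$, its rods are shared independently, with probabilities
$$\bar a(w)=a(w)\,\frac{|w|}{|w|+1}. \tag{2}$$

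*Lower bound.* Let $f$ and $g$ indicate that $\mathbf x$ and $\mathbf u$, respectively, carry the rod $w$ on the sites $1,\dots,|w|$. Put $p=\mathbb Ef$. Since rods are disjoint, stationarity gives $p\le1/|w|$. We have $g\le f$ and $\mathbb Eg=\bar a(w)p$, so the squared correlation of $f$ and $g$ is
$$\frac{\bar a(w)(1-p)}{1-\bar a(w)p}.$$
Along the words supplied by Lemma 7 this tends to $r$. Hence $\lambda\ge r$.

*Upper bound.* Condition on tiles ending at the sites $-L$ and $L$. By mixing, the conditional law of any fixed window converges to the stationary law as $L\to\infty$, and so does the correlation of any two fixed nonconstant functions of that window. It therefore suffices to bound by $r$ the second eigenvalue of the conditioned pair on $(-L,L]$.

On this interval, a tiling has probability proportional to the product of its tile probabilities. One round of the bidirectional recursion, with transition kernel $T$, thus acts on the rods of $x$ in two steps:

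1. Keep each rod independently with probability $\bar a(w)$.
2. Add private rods with law $\mu_\Lambda$, where $\Lambda$ is the set of sites now uncovered.

We apply path coupling (Bubley and Dyer, 1997). Let $x'=x\cup\{R\}$, where $R$ carries the word $w$, and make the same choices for the common rods. If $R$ is dropped, the second steps can be made identical. If $R$ is kept, the second steps use $\mu_\Lambda$ and $\mu_{\Lambda\setminus R}$ for some $\Lambda\supseteq R$. These laws are within distance $|w|$ by Lemma 8. By (2),
$$W\big(T(x,\cdot),T(x',\cdot)\big)\le\bar a(w)\big(|w|^2+|w|\big)=a(w)|w|^2\le r\,d(x,x').$$

Any two collections are joined, through their intersection, by single-rod changes whose costs add up to their distance. Hence $T$ multiplies the Lipschitz constant of every function by at most $r$. Applying this to a nonconstant eigenfunction, as in Chen (1998), shows that its eigenvalue is at most $r$. Therefore $\lambda=r$. ∎

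## 4 Realizing every upper semicomputable number as a common information rate

By Lemma 4, $G$ is governed by the components of a support graph. We build a pair that shares a sequence of fair bits, apart from rare changes. A path in the support graph will be able to flip a given bit, and change nothing else, exactly when a certain computation halts.

The difficulty is that a stationary source also produces machine configurations that belong to no real computation. They must neither destroy shared bits nor permanently obstruct long computations. We handle them by recording the history of the machine, following Bennett (1973), and allowing every configuration to be run backward and erased.

### 4.1 Machines on rods

Fix a rational law on a finite alphabet of *labels*, with entropy $h_0$. Fix also a deterministic Turing machine $M$ with a one-way infinite tape, whose head never leaves that tape when started on a sequence of labels. For i.i.d. labels $\ell_t$, call the site $t$ *open* if $M$ halts on the tape $\ell_t\ell_{t+1}\cdots$. Let $\nu$ be the probability that a site is open.

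A *configuration* of length $k$ has two tracks. The first holds $k$ tape symbols and exactly one head, with its state. The second holds a left-justified list of at most $k$ instructions, called the history. The partial map $\Phi$ executes one instruction and appends it to the history. It is undefined if the machine has halted, the head would leave the $k$ cells, or the history is full.

The last history entry tells how to undo a step, so $\Phi$ is injective. It also lengthens the history. Hence the configurations of length $k$ split into disjoint finite paths. Call the first configuration of a path its *root*.

Read letter by letter, the pairs $(c,\Phi(c))$ form a regular language, since an automaton can guess the instruction and check both tracks. The roots are the configurations outside a projection of this language, so they form a regular language too.

Each of the two r.p. now has a label track, a bit track and a rod track. A rod is an interval with marked ends, carrying a configuration $c$ and a flag $e\in\{0,1\}$. The rod tracks of a tile have one of five forms.

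| Type | $x$-side | $u$-side | Condition |
|---|---|---|---|
| (a) | one blank cell | one blank cell | |
| (b) | $(c,e)$ | $(c,e)$ | |
| (c) | $(c,e)$ | $(\Phi(c),e)$ | $\Phi(c)$ is defined |
| (d) | $(c,e)$ | $(c,1-e)$ | $c$ has halted |
| (e) | blank cells | $(c,e)$ | $c$ is a root |

Give each pattern of types (b)–(e) and length $k$ the probability $\theta^k$, for a small rational $\theta>0$. Give type (a) the remaining positive probability. Independently of the rod tracks, draw i.i.d. labels, common to both sides, and i.i.d. fair bits on the $x$-side.

The $u$-side bits equal the $x$-side bits, with one exception. Suppose the tile has type (e) and $c$ is the *initial configuration* on the labels of the tile: its tape holds those labels, its head is on the first cell in the start state, and its history is empty. Then the first $u$-side bit is the first $x$-side bit plus $e$, modulo $2$.

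All these conditions are regular, so Lemma 5 yields a finite-state pair.

### 4.2 The common information counts the sites that are not open

**Lemma 10.** *This pair satisfies $G_0=G=h_0+(1-\nu)\log2$.*

**Proof.** Call a rod *genuine* if the root of its path is the initial configuration on the labels under it. On either side, let $b_t$ be the bit at site $t$. Define the *corrected bit* to be $b_t\oplus e$ if a genuine rod with flag $e$ starts at $t$, and $b_t$ otherwise.

Inspection of the five types shows that the corrected bits of the two sides agree, unless a tile of type (d) with a genuine rod starts at $t$. In that case $M$, started at $t$, halts within the sites of the rod.

*Lower bound.* On the window $1,\dots,n$, each observer reports all labels. Each also reports the corrected bit at every site $t\le n-\sqrt n$ for which $M$, started at $t$, does not halt within the sites $t,\dots,n$. Rods that are not fully visible are ignored.

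With probability tending to $1$, the tile covering site $n$ has length at most $\sqrt n$, and then the two reports agree. Given the labels and the rod tracks, the bits reported from $\mathbf x$ are independent and fair. They include every site $t\le n-\sqrt n$ that is not open. The entropy of this report is therefore at least
$$nh_0+\lfloor n-\sqrt n\rfloor(1-\nu)\log2,$$
which gives $G_0\ge h_0+(1-\nu)\log2$.

*Upper bound.* Call a site *$k$-open* if $M$, started there, halts in fewer than $k$ steps. The probability $\nu_k$ of this event increases to $\nu$.

In the window $1,\dots,m$, let $\mathbf y$ record the positions and hidden states of the sites lying in the tiles that cover sites $1$ and $m$. The exponential tails give $H(\mathbf y)=O(1)$. Let $J$ be the interval of remaining sites. Given $\mathbf s_0$ and $\mathbf y$, every tiling of $J$ has positive probability.

Tiles (a) and (b) join each $x$-word on $J$ to the identical $u$-word. Consequently, applying one move of type (c), (d) or (e) inside $J$, in either direction, does not change the component in the support graph.

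Run every rod in $J$ back to its root and erase it. This leaves a blank rod track and the corrected bits. Now let $t$ be $k$-open with $\{t,\dots,t+k-1\}\subseteq J$. Create the initial configuration on these sites with flag $0$, run it until it halts, flip the flag, run it back, and erase it. The only net effect is to flip the bit at $t$.

Given $\mathbf s_0$, the component is thus determined by $\mathbf y$, the labels, and the corrected bits at the other sites of $J$. The expected number of those sites is at most $m(1-\nu_k)+k$. Hence
$$G_m\le mh_0+\big(m(1-\nu_k)+k\big)\log2+O(1).$$
Apply Lemma 4 and let $k\to\infty$. Since $G_0\le G$, the two bounds match. ∎

**Theorem 11** (All common information rates). *A real number is the rate $G$ of a Markov pair if and only if it is nonnegative and upper semicomputable. The same holds for finite-state pairs. Every such number is realized by a Markov pair with $G_0=G$.*

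**Proof.** Necessity is Lemma 4, and independent i.i.d. processes realize $0$. Given an upper semicomputable $h>0$, choose a rational label law with $0<h_0<h<h_0+\log2$. Then
$$\nu^*=1-\frac{h-h_0}{\log2}$$
is a lower semicomputable number in $(0,1)$.

Assign to label words the usual nested subintervals of $[0,1]$, with lengths equal to their probabilities. An infinite label sequence then determines a uniform point of $[0,1]$. Let $M$ search for a prefix of its input whose interval has right endpoint below $\nu^*$, using the computable approximations of $\nu^*$ from below. It halts exactly when the point is below $\nu^*$, so $\nu=\nu^*$.

Lemma 10 gives $G_0=G=h$, and Lemma 6 preserves both equalities. ∎

## 5 Positive transitions make finite windows sufficient

Both constructions use forbidden transitions. We now show that this is unavoidable.

Consider a positive Markov pair on the window $1,\dots,N$, with transition matrix $K$, stationary law $\pi$, and all entries of $K$ at least $\delta>0$. Throughout, $C$ denotes constants that depend only on $\delta$. For a function $f$ of $x\in\mathcal X^N$, let $\partial_tf(x)$ be the largest absolute change in $f$ obtainable by changing the letter $x_t$. Norms are taken in $L^2$.

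**Lemma 12** (Three variance estimates).

*(i) If $f(x)=\mathbb E[g(\mathbf u^N)\mid\mathbf x^N=x]$, then*
$$\sum_t\|\partial_tf\|^2\le C\,\mathbb E\operatorname{Var}(g\mid\mathbf x^N).$$

*(ii) For every $f(\mathbf x^N)$ and every $\Lambda\subseteq\{1,\dots,N\}$, with complement $\Lambda^c$ in the window,*
$$\mathbb E\operatorname{Var}(f\mid\mathbf x_{\Lambda^c})\le C\sum_{t\in\Lambda}\|\partial_tf\|^2.$$

*(iii) Let $J$ be a random subset of the window, independent of the chain, with $\Pr[t\in J]\le p$ for all $t$. For every $f(\mathbf s^N)$,*
$$\operatorname{Var}\mathbb E[f\mid J,\mathbf s_J]\le Cp\operatorname{Var}f.$$

Part (ii) is a one-dimensional Poincaré inequality of a well-known type (Holley and Stroock, 1989). Estimates of type (iii) are studied under the name of sparse reconstruction (Galicza and Pete, 2024). Appendix C proves all three.

**Theorem 13** (Tensorization with memory). *A positive Markov pair has $G=0$ and $\lambda\le1-1/C$. For all $n\ge4$,*
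$$0\le\lambda-\lambda_2(n)\le\frac{C\log n}{n}.$$

**Proof.** The conditional supports defining $G_m$ are product sets, so $G_m=0$ and $G=0$.

Fix $N$ with $\rho=\sqrt{\lambda_2(N)}>0$. If no such $N$ exists, there is nothing more to prove. Choose centered unit-variance $f,g$ with $\mathbb E[g\mid\mathbf x^N]=\rho f$ and $\mathbb E[f\mid\mathbf u^N]=\rho g$. Lemma 12(i) gives
$$\rho^2\sum_t\|\partial_tf\|^2\le C(1-\rho^2), \tag{3}$$
and the same holds for $g$. Part (ii), with $\Lambda$ the whole window, yields $\rho^2\le C(1-\rho^2)$. This bounds $\lambda$ away from $1$.

*Deleting short gaps.* By geometric mixing, choose $1\le l\le C\log n$ with $|K^l(s,s')/\pi(s')-1|\le1/n$ for all $s,s'$. Divide the line periodically into blocks of length $n$, separated by gaps of length $l-1$. Let $\Lambda$ be the set of gap sites in the window. Put
$$\bar f=\mathbb E[f\mid\mathbf x_{\Lambda^c}],\qquad \bar g=\mathbb E[g\mid\mathbf u_{\Lambda^c}],\qquad f_1=f-\bar f,\qquad g_1=g-\bar g.$$
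Average over the shifts of the division. By (3) and Lemma 12(ii), some shift satisfies
$$\|f_1\|^2+\|g_1\|^2\le \frac{Cl}{n\rho^2}.$$
We have $\mathbb Ef_1g=\rho\|f_1\|^2$, $\mathbb Efg_1=\rho\|g_1\|^2$ and $|\mathbb Ef_1g_1|\le\rho\|f_1\|\|g_1\|$. Therefore
$$\mathbb E\bar f\bar g\ge\rho-\frac{Cl}{n\rho}. \tag{4}$$

*Separating the blocks.* Let $\Pi$ be the matrix with all rows equal to $\pi$. By the choice of $l$,
$$K^l=(1-1/n)\,\Pi+K'/n$$
for a stochastic matrix $K'$ with $K'\le2\Pi$ entrywise. The blocks can thus be generated by marking each gap independently with probability $1/n$, using $K'$ across marked gaps, and restarting from $\pi$ across the others.

Let $\mathbf v$ consist of the marks and the states in all blocks adjacent to marked gaps. Given $\mathbf v$, the remaining blocks are independent stationary windows of length at most $n$. Tensorization gives
$$\mathbb E\operatorname{Cov}(\bar f,\bar g\mid\mathbf v)\le\sqrt{\lambda_2(n)}.$$

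Given the states in all blocks, the marks are independent. Each has probability at most $4/n$, determined by the two adjacent blocks. So $\mathbf v$ can also be generated by choosing candidate gaps independently with probability $4/n$, revealing their adjacent blocks, and then randomly discarding candidates. Each site is revealed with probability at most $8/n$.

Lemma 12(iii) now bounds the variances of $\mathbb E[\bar f\mid\mathbf v]$ and $\mathbb E[\bar g\mid\mathbf v]$ by $C/n$. Hence
$$\mathbb E\bar f\bar g\le\sqrt{\lambda_2(n)}+C/n. \tag{5}$$
If $\rho^2>\lambda_2(n)$, then (4) and (5) give
$$\rho^2-\lambda_2(n)\le2\rho\big(\rho-\sqrt{\lambda_2(n)}\big)\le Cl/n.$$
Let $N\to\infty$. ∎

## 6 Applications

**Corollary 14.** *Fix a rational $\epsilon\in(0,1)$. In the algorithmic statements, the input is the transition matrix of a Markov pair.*

*(i) No algorithm distinguishes $\lambda=\epsilon$ from $\lambda=1$.*

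*(ii) No algorithm distinguishes $G_0=G=0$ from $G_0=G=\log2$.*

*(iii) For some Markov pair, no computable sequence tending to zero bounds $\lambda-\lambda_2(n)$ from above.*

*(iv) Some Markov pair has $\lambda=1$ and $G=0$.*

*(v) It is undecidable whether the two observers can approximate a common fair bit arbitrarily well without communicating.*

**Proof.** (i) Given a machine, let $r=1$ if it halts and $r=\epsilon$ otherwise. A program approximating $r$ from below can be written from the machine. Apply Theorem 9.

(ii) Use Lemmas 10 and 6 with a single label, and let $M$ simulate the given machine.

(iii) Realize an uncomputable lower semicomputable number as $\lambda$. A computable error bound tending to zero would make it computable.

(iv) Take $r=1$ in Theorem 9. Between the two boundary tiles of a window, every $x$-word is adjacent to the blank $u$-word, because every rod may be private. As in Lemma 10, this gives $G_m=O(1)$, so $G=0$. Lemma 6 preserves this.

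(v) If $\lambda=\epsilon$, any two output bits have correlation at most $\sqrt\epsilon$. If $\lambda=1$, take centered window functions with correlation close to $1$. Following Witsenhausen (1975), let each observer output the sign of a sum of many widely spaced translates. By mixing and the central limit theorem, the outputs are nearly fair and agree with probability close to $1$. Now use (i). ∎

**Choosing a window for FMCA.** Part (iii) concerns the exact spectrum of each window, so it holds even with unlimited data and perfect optimization. Knowing that the data come from a mixing Markov chain does not give a computable window length that guarantees a prescribed accuracy. A lower bound on the transition probabilities does, by Theorem 13.

**Formulas for sources with memory.** By Theorems 9 and 11, neither $\lambda$, $G$ nor $G_0$ is given by any formula that returns computable numbers on rational transition matrices. This rules out, for example, maxima of computable entropy expressions over finitely many auxiliary variables with bounded alphabets. Part (iv) shows that the memoryless equivalence between $\lambda=1$ and positive common information also fails. Part (v) shows that the decidability theorem of Ghazi et al. (2016) does not extend to Markov sources.

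## 7 Conclusion and Discussion

For a mixing Markov pair, the MSD of any fixed order converges to $(1,\lambda,\dots,\lambda)$. We have shown that $\lambda$ can be any lower semicomputable number in $[0,1]$, and that $G$ can be any nonnegative upper semicomputable number. The two directions have a simple explanation. A longer window can expose a new pair of correlated functions, which raises the maximal correlation. It can also expose a new path in the support graph, which merges components and lowers the common information per site. Positive transition probabilities limit both effects.

Several questions remain. Our constructions use large alphabets, and we have not tried to minimize them. We do not claim that the rate $\log n/n$ in Theorem 13 is optimal. Finally, every nonnegative upper semicomputable number occurs as $G_0$, but we have proved the converse only for $G$.

## Appendix A. Proof of the block formula for common information

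We prove Lemma 4. The variable $\mathbf w_m=(\mathbf s_0,\mathbf s_m,\Gamma_m)$ has conditional entropy at most $2\log|\mathcal S|$ given either window. Hence $G\ge\liminf_mG_m/m$. Both equalities will follow once we show that $G\le(G_m+\log|\mathcal S|)/m$ for every $m$.

First let $P$ be a finite joint law with connected support graph. For laws $Q$ supported within the support of $P$, put
$$\Psi(Q)=D(Q_{x|u}\|P_{x|u}\mid Q_u)+D(Q_{u|x}\|P_{u|x}\mid Q_x),$$
where $D$ is relative entropy. This function is continuous. If it vanishes, then $Q(x)/P(x)=Q(u)/P(u)$ on every edge, and connectivity forces $Q=P$. By compactness, for each $\eta>0$ there is a $\kappa$ with
$$D(Q\|P)\le\eta+\kappa\Psi(Q)\qquad\text{for all such }Q. \tag{6}$$

Let $n=km$, and let $\mathbf w=\mathbf w_n$ be admissible in Definition 3. Take it conditionally independent of the hidden chain given the two windows. Cut the windows into $k$ blocks $(X_j,U_j)$. Let $\mathbf z$ consist of $\mathbf s_0,\mathbf s_m,\dots,\mathbf s_{km}$ and the components of all blocks. Then
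$$H(\mathbf z)\le(k+1)\log|\mathcal S|+kG_m.$$
Given $\mathbf z$, the blocks are independent, and their laws belong to a fixed finite family with connected support graphs. Choose one $\kappa$ in (6) for this family.

Put $V_j=(\mathbf w,X_{<j},U_{<j})$. The chain rule and conditional independence give
$$I(\mathbf w;\mathbf x^n,\mathbf u^n\mid\mathbf z)=\sum_jI(V_j;X_j,U_j\mid\mathbf z)$$
and
$$H(\mathbf w\mid\mathbf u^n)\ge I(\mathbf w;\mathbf x^n\mid\mathbf u^n,\mathbf z)=\sum_jI(\mathbf w,X_{<j},U_{\ne j};X_j\mid U_j,\mathbf z)\ge\sum_jI(V_j;X_j\mid U_j,\mathbf z).$$
The last display also holds with the two r.p. exchanged. Apply (6) to the law of block $j$ given $(V_j,\mathbf z)$, average, and sum over $j$. This yields
$$I(\mathbf w;\mathbf x^n,\mathbf u^n\mid\mathbf z)\le\eta k+o(n).$$
Since $H(\mathbf w\mid\mathbf x^n)=o(n)$, we obtain $H(\mathbf w)\le H(\mathbf z)+\eta k+o(n)$. Divide by $n$, let $k\to\infty$, and then let $\eta\to0$.

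Each $G_m$ is a conditional entropy of a rational distribution computed from the chain. The infimum in Lemma 4 is therefore upper semicomputable. ∎

## Appendix B. Proofs of the two construction lemmas

**Proof of Lemma 5.** Write $\omega(w)=v^\top M_{w_1}\cdots M_{w_k}v'$. Delete all indices that lie on no path of positive weight from the support of $v$ to the support of $v'$. Put $\bar M=\sum_aM_a$.

Finite total mass now forces every entry of $\sum_k\bar M^k$ to be finite. So $\bar M$ has spectral radius below $1$, which gives the exponential tails. The vector $y=(I-\bar M)^{-1}v'$ is positive and rational, and the total mass is $v^\top y$.

Suppose this mass is $1$. Start at index $i$ with probability $v_iy_i$. From $i$, emit the letter $a$ and move to $j$ with probability $M_a(i,j)y_j/y_i$, or stop with probability $v'_i/y_i$. The factors $y$ telescope, so the emitted word has law $\omega$. Restart after each stop.

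Let $\mathbf s_t$ record the letter emitted at time $t$, the index reached, and whether the word ends there. On the states that occur, this is an irreducible rational chain. A tile of length one makes it aperiodic. ∎

**Proof of Lemma 6.** Choose a prime $q\ge\max(|\mathcal S|,1/\epsilon)$, and identify $\mathcal S$ with a subset of $\mathbb F_q$. Given the hidden chain, draw $\mathbf a_t=(a,a')$ and $\mathbf b_t=(b,b')$, independently over $t$, uniformly among the solutions in $\mathbb F_q^4$ of
$$a'+b'+ab=\mathbf s_t.$$
Set $\mathbf x'_t=(\mathbf x_t,\mathbf a_t)$ and $\mathbf u'_t=(\mathbf u_t,\mathbf b_t)$. These two letters together determine $\mathbf s_t$. They therefore form a rational, irreducible and aperiodic Markov chain on their support.

Given $\mathbf s_t=s$, each of $\mathbf a_t$ and $\mathbf b_t$ is uniform, and their density ratio is
$$\sum_{c\in\mathbb F_q}\exp\!\big(2\pi i\,c\,(a'+b'+ab-s)/q\big).$$
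Terms with different $c$ act on orthogonal subspaces on both sides. Each term with $c\ne0$ is a scaled Fourier transform of operator norm $q^{-1/2}$. By tensorization, $\mathbf a^n$ and $\mathbf b^n$ have maximal correlation $q^{-1/2}$ given the hidden chain.

Write a centered function of $(\mathbf x^n,\mathbf a^n)$ as $f_0(\mathbf x^n)+f_1$, where $f_1$ averages to zero over $\mathbf a^n$. Decompose $g=g_0+g_1$ in the same way. Conditioning on the hidden chain shows that the cross terms vanish and that
$$\mathbb Efg\le\sqrt\lambda\,\|f_0\|\|g_0\|+q^{-1/2}\|f_1\|\|g_1\|.$$
Hence $\lambda'\le\max(\lambda,1/q)$. Ignoring the added letters gives $\lambda'\ge\lambda$ and $G_0'\ge G_0$.

Finally, fix the two boundary states of the new chain, which also fixes $\mathbf a_m$ and $\mathbf b_m$. For each compatible hidden path, the support graph of $(\mathbf a^{m-1},\mathbf b^{m-1})$ is connected and contains all values on both sides. Components of the new support graph therefore correspond exactly to components of the old one, with the same conditional probabilities. Thus $G'_m=G_m$, and Lemma 4 gives $G'=G$. ∎

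## Appendix C. Proof of the variance estimates

We prove Lemma 12. Conditioning on some of the letters $\mathbf x_t$ gives an inhomogeneous Markov chain on the remaining allowed states. Its transition probabilities are proportional to $K(s,s')y(s')$, where $y(s')$ is the probability of the later constraints given $s'$. Any two values of $y$ have ratio at least $\delta$. So all initial and transition probabilities of the conditioned chain are at least $\delta^2$. In particular, it mixes geometrically, uniformly in the conditioning.

**(i)** Let $x^{t,a}$ be $x$ with its letter at time $t$ replaced by $a$. Put $\sigma_{t,a}(u)=p(u\mid x^{t,a})/p(u\mid x)$. Then
$$f(x^{t,a})-f(x)=\operatorname{Cov}(g,\sigma_{t,a}\mid\mathbf x^N=x).$$
For fixed $x$, the function $\sigma_{t,a}$ depends only on $u_{t-1},u_t,u_{t+1}$ and is at most $\delta^{-4}$. The conditional covariances of these functions decay geometrically in the time difference. Their covariance matrix therefore has operator norm at most $C$. It follows that
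$$\sum_{t,a}\operatorname{Cov}(g,\sigma_{t,a}\mid x)^2\le C\operatorname{Var}(g\mid x).$$
Average over $x$.

**(ii)** Work in the chain conditioned on $\mathbf x_{\Lambda^c}$. Put $\Delta_t=\mathbb E[f\mid\mathbf s_{\le t}]-\mathbb E[f\mid\mathbf s_{<t}]$. Let $\mathbf s'$ agree with $\mathbf s$ before time $t$ and continue independently. Let $\tau\ge t$ be the first time at which the two chains agree, or $N+1$ if there is none. Then
$$\Pr[\tau>j\mid\mathbf s_{\le t}]\le(1-\delta^2)^{j-t}.$$

Define the hybrid paths $\mathbf h^j=(\mathbf s'_{<j},\mathbf s_{\ge j})$, so that $\mathbf h^t=\mathbf s$. By the strong Markov property, $\mathbf h^\tau$ and $\mathbf s'$ have the same law given $\mathbf s_{\le t}$. The paths $\mathbf h^j$ and $\mathbf h^{j+1}$ differ only at time $j$, and their $x$-letters agree unless $j\in\Lambda$. Telescoping gives
$$|\Delta_t|\le\sum_{j\in\Lambda,\ j\ge t}\mathbb E\big[\mathbf 1_{\tau>j}\,\partial_jf(\mathbf h^j)\mid\mathbf s_{\le t}\big].$$

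The law of $\mathbf h^j$ differs from that of $\mathbf s$ in one transition factor, so its relative density is at most $\delta^{-2}$. By Cauchy–Schwarz,
$$\|\Delta_t\|\le C\sum_{j\in\Lambda,\ j\ge t}(1-\delta^2)^{(j-t)/2}\|\partial_jf\|.$$
The conditional variance of $f$ is $\sum_t\|\Delta_t\|^2$. Apply Young's convolution inequality and average over $\mathbf x_{\Lambda^c}$.

**(iii)** Now let $\Delta_t$ be the martingale increments of $f$ in the unconditioned chain. Fix $J$. For $j\in J$, put
$$\Theta_j=\mathbb E[f\mid\mathbf s_{J\cap[1,j]}]-\mathbb E[f\mid\mathbf s_{J\cap[1,j)}].$$
Let $j'$ be the preceding element of $J$, or $0$ if there is none. Given $\mathbf s_1,\dots,\mathbf s_{j'}$, the variable $\Theta_j$ is a centered function of $\mathbf s_j$, by the Markov property. Every value of $\mathbf s_j$ has conditional probability at least $\delta$, so the oscillation of this function is at most $C$ times its conditional $L^2$ norm. Geometric mixing gives
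$$\big\|\mathbb E[\Theta_j\mid\mathbf s_{\le t}]\big\|\le C(1-\delta)^{j-t}\|\Theta_j\|\qquad(t\le j),$$
where the left side vanishes for $t\le j'$.

Since $\|\Theta_j\|^2=\mathbb Ef\Theta_j=\sum_{t\le j}\mathbb E\Delta_t\Theta_j$, two applications of Cauchy–Schwarz yield
$$\|\Theta_j\|^2\le C\sum_{t\le j}(1-\delta)^{j-t}\|\Delta_t\|^2.$$
The right side does not depend on $J$. Summing over $j\in J$ and averaging over $J$ gives the bound $Cp\sum_t\|\Delta_t\|^2=Cp\operatorname{Var}f$. ∎
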